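# Tight bounds for the $S$-labeling problem on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $S$-labeling problem, also known as minimum sum vertex cover, the $n$ nodes of a graph are numbered so as to minimize the sum, over all edges, of the smaller number at the two ends. Sinnl proved that a natural Mixed-Integer Programming formulation has no integrality gap on paths, cycles and perfect $r$-ary trees. We determine the order of its gap on the class of all trees: the largest additive gap is $\Theta(n^{5/4})$, and the largest ratio is $1+\Theta(n^{-2/7})$. A deterministic polynomial-time rounding algorithm attains both bounds. Unless P = NP, no polynomial-time algorithm improves either error term by more than a constant factor. The additive bound extends to bipartite graphs of bounded treewidth. We also show that the gap is zero on a class containing all caterpillars and all complete $r$-ary trees.

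## 1. Introduction and motivation

Many ordering problems ask for a sequence of choices that serves a set of requests as early as possible on average. We study the case in which nodes are chosen and the requests are edges. Throughout, $G=(V,E)$ is a simple graph with $n$ nodes and $m\ge1$ edges.

**Definition 1 (The $S$-labeling problem).** A labeling is a bijection $\phi:V\to\{1,\dots,n\}$, and its value is $SL_\phi=\sum_{uv\in E}\min\{\phi(u),\phi(v)\}$. The task is to find a labeling of minimum value $z^*$.

Under the name minimum sum vertex cover, the problem was studied by Feige, Lovász and Tetali [6], who gave a 2-approximation. Bansal, Batra, Farhadi and Tetali [3] improved the factor to $16/9$, and showed that this is the integrality gap of their time-indexed Linear Programming (LP) relaxation on general graphs. Caterpillars and split graphs can be solved in polynomial time [7, 10]. Biniaz et al. [4] recently gave a degree-dependent approximation for trees, with factor $4/3$ in the subcubic case, and list the complexity on trees as an open question.

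Sinnl [11] proved that his Mixed-Integer Programming (MIP) formulation has no integrality gap on paths, cycles and perfect $r$-ary trees. His experiments found a tree with gap $1/2$, and none of the tested caterpillars had a gap. He left the caterpillar case open and asked for further classes on which the formulation is exact.

**Contribution and paper outline.** Let $z_{LP}$ be the value of the LP-relaxation. Our main result (Theorems 2 and 4) extends the analysis of [11] from perfect trees to all trees. On every forest we find, in polynomial time, a labeling with
$$SL_\phi\le z_{LP}+O\big(\min\{m^{5/4},\,z_{LP}^{5/7}\}\big).$$
Both exponents are best possible for this LP and, unless P = NP, for every polynomial-time algorithm.

In Section 2 we express $z^*$ and $z_{LP}$ through a convex quadratic function. Section 3 settles the caterpillar question, presents the rounding algorithm, and extends the additive bound to bipartite graphs of bounded treewidth. Section 4 contains the lower bounds, and Section 5 concludes.

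Several tools come from earlier work. Our loads generalize the right degrees used in [1, 4]. Reducing a rounding problem to repeated halving is an idea of Lovász, Spencer and Vesztergombi [9]. Lemma 3 is a deterministic special case of Bansal's sub-isotropic rounding [2]. Deriving tight hardness from set splitting follows [5, 12].

## 2. The MIP formulation and load profiles

The LP-relaxation of formulation (F2) of [11] has nonnegative variables $x_v^k$ and $d_e^k$, for $1\le k\le n$, and reads
$$z_{LP}=\min\Big\{\sum_{e,k}k\,d_e^k\ :\ \sum_vx_v^k=1,\ \ \sum_kx_v^k=1,\ \ \sum_kd_e^k=1,\ \ d_{uv}^k\le x_u^k+x_v^k\Big\}.$$
Note that $m\le z_{LP}\le z^*$.

### 2.1 Load profiles

An *assignment* $a$ gives each edge $e$ to one of its ends $a(e)$, called its *owner*. The *load* $\ell_a(v)$ is the number of edges owned by $v$. Let $\mathbf 1_t$ be the vector consisting of $t$ ones followed by zeros. The *profile* of $a$ is
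$$p(a)=\sum_v\mathbf 1_{\ell_a(v)}.$$
Thus $p_j$ counts the nodes of load at least $j$, the entries are non-increasing, and they sum to $m$. With $\|\cdot\|$ the Euclidean norm, put
$$\operatorname{cost}(a)=\sum_j\frac{p_j(p_j+1)}2=\frac{\|p(a)\|^2+m}2.$$

**Lemma 1.** *We have $z^*=\min_a\operatorname{cost}(a)$. A labeling that sorts the nodes by non-increasing load has value at most $\operatorname{cost}(a)$.*

*Proof.* For every labeling $\phi$,
$$\sum_e\phi(a(e))=\sum_j\ \sum_{v:\,\ell_a(v)\ge j}\phi(v)\ge\operatorname{cost}(a),\tag{1}$$
with equality if $\phi$ is sorted by load. The minimum of the left side over $a$ is $SL_\phi$. ∎

For a vector $y$, let $\Phi_y(k)=y_1+\dots+y_k$, so that $\Phi_{p(a)}(k)=\sum_v\min\{\ell_a(v),k\}$. Write $y\preceq y'$ if $\Phi_y(k)\le\Phi_{y'}(k)$ for all $k$. If $p$ is a profile and $p\preceq y$, summation by parts gives $\|p\|^2\le\langle p,y\rangle$. Hence
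$$p\preceq y\ \Longrightarrow\ \|p\|\le\|y\|.\tag{2}$$

### 2.2 Comparison between the LP-relaxation and mean profiles

A *mean profile* is a convex combination of profiles. Let $h(s)=\int_0^s\lceil t\rceil\,dt$. Then $h(s)\ge s(s+1)/2$, with equality at integers.

**Lemma 2.**

(a) *Every mean profile $y$ satisfies $z_{LP}\le\sum_jh(y_j)$.*

(b) *If $G$ is bipartite, one can compute in polynomial time a convex combination $y$ of the profiles of at most $n^2$ assignments with $(\|y\|^2+m)/2\le z_{LP}$.*

*Proof.* (a) Let $a$ be a random assignment with expected profile $y$. Partition $[0,n]$ into intervals indexed by the pairs $(v,t)$, of length $\Pr[\ell_a(v)=t]$, arranged by non-increasing $t$. After drawing $a$, let $\tau(v)$ be the ceiling of a uniform point in the interval of $(v,\ell_a(v))$. Then $x_v^k=\Pr[\tau(v)=k]$ and $d_e^k=\Pr[\tau(a(e))=k]$ are feasible. Their value is
$$\mathbb E\sum_j\ \sum_{v:\,\ell_a(v)\ge j}\tau(v)=\sum_jh(y_j).$$

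(b) Take an optimal LP solution, put $Y_v^k=\sum_{l\le k}x_v^l$, and draw $\theta$ uniformly from $(0,1)$. On one side of the bipartition, let $\tau(v)$ be the first $k$ with $Y_v^k\ge\theta$. On the other side, use the threshold $1-\theta$. Then $\Pr[\tau(v)=k]=x_v^k$, and for each edge $uv$,
$$\Pr[\min\{\tau(u),\tau(v)\}\le k]=\min\{1,Y_u^k+Y_v^k\}\ge\sum_{l\le k}d_{uv}^l.$$
Let $a$ give each edge to an end with smaller $\tau$, with a fixed rule for ties. At most $n^2$ assignments have positive probability. Let $y$ be the expected profile. We obtain
$$z_{LP}\ge\mathbb E\sum_e\tau(a(e))=\sum_j\sum_kk\sum_v\Pr[\tau(v)=k,\ \ell_a(v)\ge j].$$
For fixed $j$, the innermost sums are at most one each and add up to $y_j$. So the right side is at least $\sum_jh(y_j)\ge(\|y\|^2+m)/2$. ∎

## 3. Analyzing the MIP formulation for special classes of graphs

### 3.1 Caterpillars and complete $r$-ary trees

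Call a node *dominant* if it has the maximum degree $\Delta\ge1$ and, for each $j\le\Delta$, the $j$-th largest degree among its neighbors is at most $\Delta+1-j$. A *peeling* is a sequence $v_1,\dots,v_s$ that covers all edges and in which each $v_i$ is dominant in $G-\{v_1,\dots,v_{i-1}\}$. Let $\Delta_i$ be the degree of $v_i$ in that graph.

**Theorem 1.** *If a bipartite graph has a peeling, then $z_{LP}=z^*=\sum_ii\Delta_i$. A peeling exists for every forest of caterpillars, and for every complete $r$-ary tree (whose last level is filled from the left, possibly only in part).*

*Proof.* Fix $k\ge1$. For $W\subseteq V$, let $F(W)$ be $k|W|$ plus the number of edges with no end in $W$. We claim that $F(W)\ge\sum_i\min\{\Delta_i,k\}$.

If $k\ge\Delta_1$, then $F(W)\ge m=\sum_i\Delta_i$. Otherwise, consider a minimizer $W$ that avoids $v_1$. It contains $j\ge1$ neighbors of $v_1$, since adding $v_1$ would otherwise improve it. One of these has degree at most $\Delta_1+1-j$. Removing it uncovers at most that many edges, and adding $v_1$ then covers $\Delta_1+1-j$ edges. So some minimizer contains $v_1$, and the claim follows by induction on $G-v_1$.

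For any assignment $a$, the set $W=\{v:\ell_a(v)\ge k\}$ satisfies $\Phi_{p(a)}(k)\ge F(W)$. Hence the profile $p^*=\sum_i\mathbf 1_{\Delta_i}$ of the peeling satisfies $p^*\preceq y$ for every mean profile $y$. The $\Delta_i$ are non-increasing, so (2) and Lemma 2(b) give $\sum_ii\Delta_i=(\|p^*\|^2+m)/2\le z_{LP}$. Also $z^*\le\sum_ii\Delta_i$.

Consider a forest of caterpillars with $\Delta\ge2$. In a component containing a node of degree $\Delta$, the first such node along the spine is dominant, and deleting it leaves a forest of caterpillars. The case $\Delta=1$ is immediate.

A complete $r$-ary tree has maximum degree at most $r+1$. It consists of the path from the root to the last leaf, with perfect $r$-ary trees attached by their roots. In an attached tree of positive depth, the parents of the leaves are dominant and can be deleted one by one. Apart from isolated nodes, this removes the attached tree or lowers its depth by two. Repeating this leaves a caterpillar. ∎

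Theorem 1 contains the results of [11] on paths and perfect trees. Exactness already fails on the smallest tree that is not a caterpillar.

**Example 1.** Consider the spider with three legs of length two. We may give the pendant edges to their inner ends. The possible profiles are then $(3,3,0)$, $(4,2,0)$ and $(4,1,1)$, so $z^*=12$. The mean profile $(3.5,2,0.5)$ shows that $z_{LP}\le11.5$.

### 3.2 A rounding algorithm for forests

The main step merges two assignments into one whose profile is almost as short as their average. We need two lemmas.

**Lemma 3.** *Let $H$ be a subspace of dimension at most $J$, and let $w_1,\dots,w_r$ be vectors with $\operatorname{dist}(w_i,H)\le\rho_i$, where $\rho_i>0$. Let $\lambda\in[0,1]^r$, and let $y$ be any vector. If all data are rational, one can compute in polynomial time a vector $\lambda'\in[0,1]^r$ with at most $2J$ fractional entries such that*
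$$\Big\|y+\sum_i(\lambda_i'-\lambda_i)w_i\Big\|^2\le\|y\|^2+\frac12\sum_i\rho_i^2.$$

*Proof.* Start from $\lambda'=\lambda$. We never increase the potential
$$\Big\|y+\sum_i(\lambda_i'-\lambda_i)w_i\Big\|^2+2\sum_i\rho_i^2\lambda_i'(1-\lambda_i'),$$
whose initial value is at most the claimed bound.

Suppose the set $I$ of fractional indices has $|I|>2J$. The vectors $c\in\mathbb R^I$ with $\sum_ic_iw_i\perp H$ form a subspace of dimension greater than $|I|/2$. Let $\bar w_i$ be the projection of $w_i$ on $H^\perp$. With respect to the inner product $\sum_i\rho_i^2c_ic_i'$, the positive semidefinite form $\|\sum_ic_i\bar w_i\|^2$ on $\mathbb R^I$ has trace at most $|I|$. Any orthogonal basis of the subspace therefore contains a vector $c$ with
$$\Big\|\sum_ic_iw_i\Big\|^2=\Big\|\sum_ic_i\bar w_i\Big\|^2\le2\sum_i\rho_i^2c_i^2.$$
The potential is concave in direction $c$. Move to the better end of the feasible segment in this direction, which makes another entry integral. The direction does not depend on the current fractional values, so each step adds only polynomially many bits. ∎

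Fix an assignment and a labeling sorted by load. A node *loses* the incident edges that it does not own. In the *move* $(v,k)$, node $v$ takes the $k$ lost edges whose owners have the largest labels. The assignment is *stable* if no move lowers its cost. Costs are integers bounded by $m^2$, so improving moves reach a stable assignment in polynomial time.

**Lemma 4.** *Consider a stable assignment of a forest, with profile $p$ and $\Phi=\Phi_p$.*

(a) *The owner of an edge has a larger load than the other end.*

(b) *For every integer $K\ge4$, the nodes of degree at least $K$ lose at most $34\,\Phi(K)/K$ edges in total.*

*Proof.* (a) Otherwise some move $(v,1)$ takes an edge from a node $u$ with $\ell(u)\le\ell(v)$. This changes the cost by $p_{\ell(v)+1}+1-p_{\ell(u)}\le-1$, a contradiction.

(b) First, a node $v$ loses fewer than $k$ edges to owners with labels above $2\Phi(k)/k$. Otherwise consider the move $(v,k)$. By (1), withdrawing the $k$ edges lowers the cost by more than $2\Phi(k)$. Giving them to $v$ raises it by at most $\Phi(k)+k\le2\Phi(k)$, where we use $\Phi(k)\ge\min\{m,k\}=k$.

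At most $2\Phi(K)/K$ nodes have load at least $K/2$. By (a), the edges they lose lie in the forest they induce, so there are at most $2\Phi(K)/K$ such edges.

Let $Y$ consist of the nodes with degree at least $K$ and load below $K/2$. Each $v\in Y$ loses more than $K/2$ edges. Let $e(v)$ count those lost to owners with label at most $\Lambda=8\Phi(K)/K$. By the first paragraph with $k=\lceil K/4\rceil$, these are more than half of the edges lost by $v$. In particular, $e(v)\ge2$. All these edges are distinct and lie in a forest on at most $|Y|+\Lambda$ nodes, so
$$\sum_{v\in Y}e(v)\le|Y|+\Lambda\le\frac12\sum_{v\in Y}e(v)+\Lambda.$$
Hence the nodes of $Y$ lose at most $4\Lambda$ edges in total. ∎

Let $tG$ denote the disjoint union of $t$ copies of $G$.

**Proposition 1.** *Let $G$ be a forest. Given an assignment of $2G$ with profile $P$, one can compute in polynomial time an assignment of $G$ whose profile $p$ satisfies*
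$$\|p\|^2\le\|P/2\|^2+O\big(\min\{m^{5/4},\|P\|^{10/7}\}\big).$$

*Proof.* We may assume that the given assignment is stable. View it as a pair $a,b$ of assignments of $G$. Let $D$ be the smallest power of two with $D^4\ge2m$ or $D^7\ge\|P\|^2$. It suffices to achieve an error of $O(D^5)$. In both cases,
$$\Phi_P(k)\le D^{7/2}\sqrt k\qquad(k\ge D).\tag{3}$$

Call an edge *open* if $a$ and $b$ differ on it. Let $f(v)$ be the initial number of open edges at $v$, and let $\bar\ell(v)$ be the larger of its two initial loads. These quantities stay fixed. An open edge at $v$ is lost by $v$ in one of the two copies, so Lemma 4(b) gives
$$\sum_{\deg v\ge K}f(v)\le\frac{34\,\Phi_P(K)}K=\begin{cases}O(D^4/K),&K\le D,\\O(D^{7/2}K^{-1/2}),&K\ge D.\end{cases}\tag{4}$$
This also holds for $K\le3$: both ends of an open edge have positive load in some copy, so there are at most $P_1$ open edges.

Define the *mass* $\mu(v)$ to be $f(v)$ if $\deg v\ge D$, and zero otherwise. Define the *weight*
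$$\omega(v)=f(v)\min\{\deg v,D\}^2/D^2.$$
By (4), the total mass is $O(D^3)$. Summing (4) over dyadic ranges of degrees shows that the total weight is also $O(D^3)$.

**The state.** We modify $a$ and $b$ by closing open edges. We also maintain numbers $\lambda_v\in[0,1]$, initially $1/2$, that are constant on each component of the forest of open edges. Put
$$y=\sum_v\big(\lambda_v\mathbf 1_{\ell_a(v)}+(1-\lambda_v)\mathbf 1_{\ell_b(v)}\big),\qquad w_U=\sum_{v\in U}\big(\mathbf 1_{\ell_a(v)}-\mathbf 1_{\ell_b(v)}\big).$$
Initially $y=y^0:=P/2$. Once all $\lambda_v$ are integral, $y$ is the profile of an assignment: use $a$ on the components with $\lambda=1$, and $b$ on the others.

The vector $w_{\{v\}}$ has $\ell_1$-norm at most $f(v)$ and is supported on the first $\deg v$ coordinates. Initially all nodes are *active*. The active nodes will always form a union of open components, and their loads will never have increased.

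**Cutting at an active node $v$.** For an open edge $vu$, let $T_u$ be the component containing $u$ in the current open forest minus $v$. Call $T_u$ *big* if $\mu(T_u)>D$. Call it a *twig* if it is not big and $\bar\ell(u)\ge2D$. The *class* of a twig is the number $K\in\{D,2D,4D,\dots\}$ with $2K\le\bar\ell(u)<4K$.

Every node of a twig of class $K$ has degree at least $K$. To see this, note that Lemma 4(a) gives $\bar\ell(x')>\bar\ell(x)-f(x)$ for every open edge $xx'$. Walk from $u$ inside the twig. If all nodes visited so far have degree at least $D$, their $f$-values sum to at most $D$. The next node then has $\bar\ell\ge2K-D\ge K$, and the claim follows by induction.

Let $s(v,K)$ be the total mass of the twigs of class $K$ at $v$, and put $\theta_K=D^{7/4}K^{1/4}$. Let $L_v=4K$ for the largest class $K$ with $s(v,K)>\theta_K$. If there is no such class, let $L_v=2D$. The *cut at $v$* does the following.

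1. It gives to $v$, in both $a$ and $b$, every open edge $vu$ such that $\bar\ell(u)<L_v$ or $T_u$ is big.
2. It *retires* $v$ and all twigs at $v$. They cease to be active and keep their values $\lambda$ until the final step.

The edges that stay open at $v$ lead to twigs whose classes satisfy $s(v,K)\le\theta_K$. Twigs of different cuts are disjoint. So (4) gives, with the sum running over all cuts,
$$\sum_v\theta_K\,s(v,K)=O\big(D^5(D/K)^{1/4}\big).\tag{5}$$

Let $k_v$ be the number of big components $T_u$, and put $r_v=L_v+k_v$. We claim that
$$\text{the cut at }v\text{ changes }y\text{ by a vector that is }\preceq\mathbf 1_{r_v}.\tag{6}$$
All affected nodes have the same $\lambda$, so it suffices to check this for $a$ and $b$ separately. Only the load of $v$ increases, so $\Phi(k)$ grows by at most $k$. This settles the case $k\le L_v$. For $k>L_v$, each edge taken from a node with $\bar\ell(u)<L_v$ lowers the term $\min\{\ell(u),k\}$ by one. Hence $\Phi(k)$ grows by at most $\min\{k,k_v\}$, which proves (6).

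**The phases.** We run one phase for each $J=D,D/2,\dots,1$. At the start of phase $J$, the active nodes have total weight $O(J^3)$. They are partitioned into $O(J)$ *groups*, each a union of open components with a common $\lambda$. Initially there is a single group. The phase has three steps.

1. Find $O(J)$ active nodes whose removal leaves active open components of weight at most $J^2$. To do so, root the forest, and repeatedly select a lowest node whose remaining subtree has weight above $J^2$ and discard that subtree. Cut in turn at each selected node that is still active.
2. Remove the retired nodes from the groups. Split the groups greedily along components into $O(J)$ groups of weight at most $2J^2$.
3. Apply Lemma 3 to the vectors $w_U$ of the groups, with $H$ spanned by the first $J$ unit vectors. Groups whose $\lambda$ is now integral cease to be active.

In step 3 we can take $\rho=2D^2$ for each group, since
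$$\operatorname{dist}(w_U,H)\le\sum_{v\in U,\ \deg v>J}f(v)\le(D/J)^2\omega(U)\le2D^2.$$
At most $2J$ groups stay active, and their total weight is at most $4J^3$. This restores the invariant.

After the last phase, apply Lemma 3 with $H=\{0\}$ to the remaining groups and the retired components. All $\lambda_v$ are now integral. Let $p$ be the resulting profile.

**The rounding error.** Let $R$ be the sum of the changes of $y$ caused so far by Lemma 3. In each application, we use $y^0/2+R$ as the vector called $y$ in that lemma. The quantity $\Psi=\langle y^0,R\rangle+\|R\|^2$ then grows by at most $\frac12\sum_i\rho_i^2$. Phase $J$ adds $O(JD^4)$, so all phases together add $O(D^5)$.

The final application involves three kinds of sets.

- The remaining groups have total weight at most 4. Their $f$-values sum to at most $4D^2$, so they contribute $O(D^4)$.
- A twig that was detached from its cut node has $\|w\|\le\mu\le D$. All such twigs contribute at most $D\cdot O(D^3)$.
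- A cut node $v$ together with its attached twigs has $\|w\|\le\rho_v:=2\sum_Ks(v,K)$, where the sum runs over the attached classes. Indeed, the number of open edges at $v$ is at most the mass of these twigs. Sets with $\rho_v=0$ can be rounded without changing $y$.

For the third kind, Minkowski's inequality and (5) give
$$\Big(\sum_v\rho_v^2\Big)^{1/2}\le2\sum_K\Big(\sum_v\theta_K\,s(v,K)\Big)^{1/2}=O(D^{5/2}).$$
Hence $\Psi\le O(D^5)$ at the end.

**The cost of the cuts.** There are $O(D)$ cuts in total. The number of open components of mass above $D$ is always $O(D^2)$, and the cut at $v$ increases it by at least $k_v-1$. So $\sum_vk_v=O(D^2)$, and Cauchy–Schwarz gives $\sum_v\sqrt{k_v}=O(D^{3/2})$.

If $L_v=4K$, then $D^{7/2}\sqrt{L_v}=2\theta_K^2\le2\theta_Ks(v,K)$. Otherwise $L_v=2D$. By (5), we get $\sum_v\sqrt{L_v}=O(D^{3/2})$.

Thus $\sum_v\sqrt{r_v}=O(D^{3/2})$. For $B=\sum_v\mathbf 1_{r_v}$, it follows that $\|B\|^2=O(D^3)$ and, by (3), that $\langle y^0,B\rangle=O(D^5)$. By (6) we have $p\preceq y^0+R+B$. Therefore (2) yields
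$$\|p\|^2\le\|y^0\|^2+2\Psi+2\langle y^0,B\rangle+2\|B\|^2\le\|y^0\|^2+O(D^5).\tag{7}$$
Every step runs in polynomial time. ∎

**Theorem 2.** *For every forest, a deterministic polynomial-time algorithm finds a labeling with*
$$SL_\phi\le z_{LP}+O\big(\min\{m^{5/4},z_{LP}^{5/7}\}\big).$$
*In particular, on trees, $SL_\phi\le z_{LP}+O(n^{5/4})$ and $SL_\phi\le(1+O(n^{-2/7}))\,z_{LP}$.*

*Proof.* Take $y$ from Lemma 2(b), and let $r$ be minimal with $2^r\ge2m^2n^2$. Round the coefficients of the convex combination up or down to multiples of $2^{-r}$, keeping their sum equal to one. This moves $y$ by at most $mn^2/2^r$, so it raises $\|y\|^2$ by at most one. The rounded combination defines an assignment $a_r$ of $2^rG$.

For $i=r-1,\dots,0$, apply Proposition 1 to the forest $2^iG$ to turn $a_{i+1}$ into $a_i$. Put $Q_i=4^{-i}\|p(a_i)\|^2$. Then $Q_r\le2z_{LP}-m+1$, and
$$Q_i\le Q_{i+1}+O\big(\min\{2^{-3i/4}m^{5/4},\ 2^{-4i/7}Q_{i+1}^{5/7}\}\big).$$
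The errors decay geometrically. Hence $Q=\max_iQ_i$ satisfies $Q\le2z_{LP}+O(Q^{5/7})$, which gives $Q=O(z_{LP})$. Summing the errors now gives the claimed bound for $\operatorname{cost}(a_0)=(Q_0+m)/2$, and Lemma 1 supplies the labeling. For trees, use $z_{LP}\ge m=n-1$. ∎

### 3.3 Bipartite graphs of bounded treewidth

**Theorem 3.** *For every fixed $t$, a polynomial-time algorithm finds a labeling with $SL_\phi\le z_{LP}+O_t(n^{5/4})$ on bipartite graphs of treewidth at most $t$.*

*Proof.* Since $m\le tn$, the proof of Theorem 2 shows that it suffices to prove Proposition 1 for these graphs with error $O_t(m^{5/4})$. We keep the state and the phases of that proof, but need neither stability nor twigs.

Let $D$ be the smallest power of two with $D^4\ge2m$, and put $\omega(v)=\deg v$. A cut at $v$ now gives all open edges at $v$ to $v$ and retires only $v$. Afterwards $w_{\{v\}}=0$, and (6) holds with $r_v=\deg v$.

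At the start of phase $J$, there are $O(J)$ groups of total weight $O(J^2D^2)$. Running step 1 on the bags of a tree decomposition, we find $O_t(J)$ cuts that leave components of weight at most $JD^2$. We form $O(J)$ groups of weight at most $2JD^2$.

Let $H$ be spanned by the vectors $\mathbf 1_i$ and $\mathbf 1_{\lceil J^2/i\rceil}$ for $1\le i\le J$. For $\ell>J$, the choice $i=\lceil J^2/\ell\rceil$ gives
$$0\le\ell-\lceil J^2/i\rceil\le\frac{\ell^2}{J^2+\ell}.$$
Hence $\operatorname{dist}(\mathbf 1_\ell,H)\le\ell/J$ for all $\ell$, and each group has $\operatorname{dist}(w_U,H)\le2\omega(U)/J\le4D^2$. Lemma 3 leaves at most $4J$ active groups, which restores the invariant, and it adds $O(JD^4)$ to $\Psi$.

After the last phase the active weight is $O(D^2)$, so the final rounding adds $O(D^4)$. If $X$ is the set of the $O_t(D)$ cut nodes, then $\langle y^0,B\rangle\le m|X|$ and $\|B\|^2\le2m|X|$. Now (7) gives the result. ∎

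## 4. Matching lower bounds

One construction gives both the integrality gap and the hardness of approximation.

### 4.1 Encoding a set system in a forest

Let $C_1,\dots,C_q$ be subsets of a set $I$, with repetitions allowed. Suppose that each set has at most four elements and that each element lies in exactly three sets. In particular, $|I|\le4q/3$. For $\sigma:I\to\{\pm1\}$, write $\sigma(C)=\sum_{i\in C}\sigma_i$. Let $u$ be the minimum, over $\sigma$, of the number of indices $j$ with $\sigma(C_j)\ne0$.

Put $g=24q+1$ and $S=g^2$. For each $i\in I$, build the following tree.

- A *root* has $g$ children, called *hubs*.
- Each hub has $24q$ children, called *tips*. For each of the three indices $j$ with $i\in C_j$, exactly $4q$ of them have *offset* $2j$, and $4q$ have offset $-2j$.
- A tip of offset $o$ has $12q+o$ leaves as children.

Roots, hubs and tips are *core nodes*, and the edges between them are *core edges*. Roots and hubs have degree $g$, and the offsets at each hub sum to zero.

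An assignment is *proper* if no leaf owns an edge. A core edge has *sign* $-1$ if its hub owns it, and $+1$ otherwise. Let $a_\sigma$ be the proper assignment in which all core edges of the tree of $i$ have sign $\sigma_i$.

Average the number of core nodes of a given positive load over the two assignments with $\sigma\equiv1$ and $\sigma\equiv-1$. The average is

- $(g+1)|I|/2$ for load $g$,
- $2qg|C_j|$ for each of the loads $12q\pm2j$ and $12q\pm2j+1$,
- zero for all other loads.

These averages are integers and are at most $S$. For each $t=1,\dots,g$, add disjoint stars $K_{1,t}$, whose edges are owned by their centers, until the average number of nodes of load $t$ is exactly $S$. In $K_{1,1}$, we regard only one of the two nodes as a leaf.

Call the resulting forest $G$. The mean profile $y$ of the two assignments is
$$y_j=S(g+1-j)\qquad(1\le j\le g).$$
So $G$ has $\Theta(q^4)$ nodes and edges, and $Z:=(\|y\|^2+m)/2=\Theta(q^7)$.

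**Lemma 5.** *We have $z_{LP}(G)\le Z$ and $z^*(G)\ge Z+uq^2g^2/4$. If $u=0$, then $z^*(G)=Z$.*

*Proof.* The first claim follows from Lemma 2(a), since $y$ is integral.

Moving an edge away from a leaf does not increase any $\Phi(k)$. By (2), it therefore suffices to consider a proper assignment. Let $p$ be its profile. All loads are at most $g$, so
$$2\langle y,p\rangle=S\sum_v\big((2g+1)\ell(v)-\ell(v)^2\big)=\text{const}-S\sum_{v\text{ core}}\big(\ell(v)-g/2\big)^2.$$
The constant is the same for all proper assignments, because the non-core loads and the sum of the core loads are fixed.

For a root or hub $v$, let $k_v\le12q$ be the number of its edges that have the minority sign at $v$. Then $(\ell(v)-g/2)^2=g^2/4-k_v(g-k_v)$. For a tip of offset $o$ whose core edge has sign $\xi$, we have $(\ell(v)-g/2)^2=o^2+\frac14+o\xi$. Hence $2\langle y,p\rangle=\text{const}+S\Gamma$, where
$$\Gamma=\sum_{\text{roots, hubs}}k_v(g-k_v)-\sum_{\text{tips}}o\,\xi.$$
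Every $a_\sigma$ has $\Gamma=0$. Since $y$ is the mean of two such profiles, this last constant is $2\|y\|^2$. Therefore
$$\|p\|^2=\|y\|^2+S\Gamma+\|p-y\|^2.\tag{8}$$

The offsets at a hub $v$ sum to zero and have absolute value at most $2q$. So its tips contribute at most $4qk_v$ to $\sum o\xi$. Putting $\kappa=\sum_vk_v$, we obtain $\Gamma\ge12q\kappa-4q\kappa=8q\kappa$.

Let $\sigma_i$ be the majority sign at the root of $i$. Suppose the core edge of a tip in this tree has a sign different from $\sigma_i$. Then either this edge is a minority edge at its hub, or the edge from that hub to the root is a minority edge at one of its ends. So there are at most $24q\kappa$ such tips in $G$. Moreover, at most $\kappa$ roots and hubs have a load outside $\{0,g\}$.

Put $t_j=12q+2j+1$. Under $a_\sigma$, exactly $S+2qg\,\sigma(C_j)$ nodes have load $t_j$. For the given assignment, it follows that
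$$(p-y)_{t_j}-(p-y)_{t_j+1}=2qg\,\sigma(C_j)+\varepsilon_j,\qquad\sum_j|\varepsilon_j|\le24q\kappa+\kappa=g\kappa.$$
The pairs $\{t_j,t_j+1\}$ are disjoint. Hence
$$S\Gamma+\|p-y\|^2\ge\sum_j\Big(8qg\,|\varepsilon_j|+\tfrac12\big(2qg\,\sigma(C_j)+\varepsilon_j\big)^2\Big).$$
If $\sigma(C_j)\ne0$, the $j$-th term is at least $q^2g^2/2$, whether or not $|\varepsilon_j|\ge qg$. Together with (8) and Lemma 1, this proves the lower bound on $z^*(G)$.

Finally, suppose that $\sigma(C_j)=0$ for all $j$. Then $\sum_i\sigma_i=\frac13\sum_j\sigma(C_j)=0$. So under $a_\sigma$ exactly $S$ nodes have each load $1,\dots,g$, and $p(a_\sigma)=y$. ∎

To obtain a tree, add a new node $v_0$. Join it to every root and star center, and to at least $m+1$ new leaves, where $m=|E(G)|$. The resulting tree $T$ has diameter at most 8. Its number of nodes $n$ can be any integer above a threshold of order $q^4$. We claim that
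$$z^*(T)=n-1+z^*(G),\qquad z_{LP}(T)\le n-1+z_{LP}(G).\tag{9}$$
Both upper bounds follow by putting $v_0$ first and the new leaves last. For the converse, suppose that $v_0$ is not first in some labeling, and move it to the front. The edges of $G$ become more expensive by at most $m$ in total. No edge at $v_0$ becomes more expensive, and at least $m$ of them become cheaper. So some optimal labeling starts with $v_0$, and (9) follows.

### 4.2 Integrality gap and hardness of approximation

We use the following result of Spielman and Zhang [12, Lemma 3.2], which builds on work of Guruswami [8]. Consider families of four-element sets in which each element occurs at most three times. There is a constant $\gamma>0$ for which it is NP-hard to distinguish between the following cases:

- some $\sigma$ has $\sigma(C)=0$ for all sets $C$;
- every $\sigma$ has $\sigma(C)\ne0$ for at least a $\gamma$ fraction of the sets.

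**Theorem 4.** *There is a constant $c>0$ such that the following hold, even for trees of diameter at most 8.*

(a) *For every large $n$, some tree on $n$ nodes has $z^*\ge z_{LP}+cn^{5/4}$, and some tree on $n$ nodes has $z^*\ge(1+cn^{-2/7})z_{LP}$.*

(b) *It is NP-hard to find a labeling of value at most $z^*+cn^{5/4}$. It is also NP-hard to find one of value at most $(1+cn^{-2/7})z^*$.*

*Proof.* (a) Let $q$ be a multiple of three, and put each of $q/3$ elements into three singleton sets. Then $u=q$. By Lemma 5 and (9),
$$z^*(T)-z_{LP}(T)=\Omega(q^5),\qquad z_{LP}(T)=O(n+q^7).$$
Choose $q=\Theta(n^{1/4})$, with a sufficiently small constant, for the first claim. Choose $q=\Theta(n^{1/7})$ for the second.

(b) Take an instance of the problem above with $q_0$ sets and no unused elements. Form two disjoint copies of it. For each element $i$ with copy $i'$, add the set $\{i,i'\}$ at most twice, so that both elements occur exactly three times. The new family has $q\le10q_0$ sets.

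In the first case, using $\sigma$ on one copy and $-\sigma$ on the other shows that $u=0$. In the second case, $u\ge\gamma q/10$. By Lemma 5 and (9), it is NP-hard to distinguish
$$z^*(T)=n-1+Z\qquad\text{from}\qquad z^*(T)\ge n-1+Z+\Omega(q^5).$$
Taking $n=\Theta(q^4)$ gives the additive statement. Taking $n=\Theta(q^7)$ gives the multiplicative one, since then $n-1+Z=\Theta(q^7)$. ∎

In the trees with $n=\Theta(q^7)$, both $z_{LP}$ and $z^*$ are $\Theta(q^7)$. So the exponent $5/7$ in Theorem 2 cannot be lowered either.

## 5. Conclusions

The formulation of [11] is exact on caterpillars and complete $r$-ary trees. On arbitrary trees, its worst additive gap is $\Theta(n^{5/4})$ and its worst ratio is $1+\Theta(n^{-2/7})$. Up to constant factors in the error terms, and unless P = NP, these are also the best guarantees attainable in polynomial time.

Three questions remain: i) the order of the gap on trees of bounded degree, since our lower bound uses large degrees; ii) whether the ratio $1+O(n^{-2/7})$ extends to connected bipartite graphs of bounded treewidth; and iii) the worst ratio on general bipartite graphs, where Lemma 2 applies but small separators are not available.
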